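# Variance Reduction without the Condition Number: Parameter-Free Methods and Their Price in Full Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

With the help of stochastic gradients, a smooth and strongly convex function can be minimized using $O(\log 1/\epsilon)$ full gradients, whatever its condition number $\kappa$. The method of Zhang, Mahdavi and Jin that achieves this must be told $\kappa$, and they left open how to do without it. We determine the price of not knowing $\kappa$. We present Budgeted Mixed Gradient Descent (BMGD), which is given no problem parameters and uses $O(\log 1/\epsilon+\log\log\kappa)$ full gradients, with $\tilde O(\kappa^2)$ stochastic gradients for each. The term $\log\log\kappa$ is necessary under every polynomial sample budget, and no finite sample budget makes the number of full gradients independent of $\kappa$. Independence returns when the smoothness constant alone is known. For sums of $n$ functions, we obtain a parameter-free accelerated method. It reduces the gradient norm by a factor $\epsilon$ at cost $O((n+\sqrt{n\kappa})\log 1/\epsilon)$ for convex summands and $O((n+n^{3/4}\sqrt\kappa)\log 1/\epsilon)$ in general, with no further logarithmic terms.

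## 1 Introduction

Many learning problems take the form

$$\min_{w\in\mathcal W}F(w)=\mathrm E_f[f(w)],$$

where $\mathcal W$ is convex, each random function $f$ is $L$-smooth, and $F$ is $\lambda$-strongly convex. A gradient of $F$ requires a pass over the data, while a gradient of $f$ is cheap. Zhang, Mahdavi and Jin [1] showed that the whole dependence on $\kappa=L/\lambda$ can be moved to the cheap oracle. Their Epoch Mixed Gradient Descent (EMGD) uses $O(\log\frac1\epsilon)$ full gradients and $O(\kappa^2\log\frac1\epsilon)$ stochastic gradients.

To set its step size and epoch length, EMGD needs two quantities that are seldom available.

1. The smoothness $L$, which may be determined by functions too rare to have been sampled.
2. The strong convexity $\lambda$, which may be determined by directions not yet explored.

The authors of [1] identified this as a drawback and proposed to estimate $\kappa$. Doubling a guess does not settle the matter, because every failed guess consumes a full gradient. We ask whether the independence from $\kappa$ survives when $\kappa$ is unknown.

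Table 1 gives the answer. Ignorance of $\lambda$ costs only a constant factor in full gradients. Ignorance of $L$ has an unavoidable price: it is essentially the number of times the sample budget, viewed as a function of $\kappa$, must be composed with itself to exceed $\kappa$.

Table 1: Full gradients needed to halve the gradient norm and stop. Here $K=\kappa$ if the random functions are convex, and $K=\kappa^2$ otherwise. The notation $\tilde O$ hides powers of $\log\kappa$.

| Known parameters | Sample budget | Full gradients |
|---|---|---|
| $L$ only | $\tilde O(K)$ | $O(1)$ |
| none, or $\lambda$ only | $O(\kappa)$, convex functions | $\Omega\big(\frac{\log\kappa}{\log\log\kappa}\big)$ and $O(\log\kappa)$ |
| none, or $\lambda$ only | $\tilde O(\kappa^2)$, or $O(K^{1+a})$ for fixed $a>0$ | $\Theta(\log\log\kappa)$ |
| none, or $\lambda$ only | $2^{O(K)}$ | $\Theta(\log^*\kappa)$ |
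| none, or $\lambda$ only | any function of $\kappa$ | unbounded |

Our main tool is an epoch that is tuned only by its number of samples $N$. With constant probability it either halves the gradient norm or exhibits a direction whose curvature lies between $\lambda$ and $O(\lambda K/N)$. The first outcome leads to the upper bounds in Table 1. The second supplies the scale at which acceleration should begin. This lets us match the complexity of the best tuned finite-sum methods without knowing $L$, $\lambda$, the distance to the solution, or whether the summands are convex.

## 2 Related Work

We begin with tuned methods. SAG [2], SVRG [3] and EMGD [1] established linear convergence from stochastic gradients. Katyusha [4] accelerates the rate for convex summands and nearly matches the lower bound of [5]. KatyushaX [6] treats nonconvex summands. Jin et al. [7] improve the trade-off between full gradients and sampled functions by reusing samples, again with known parameters. For the gradient norm of finite sums, the accelerated bounds of [8] carry additional logarithmic factors.

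Several methods dispense with one parameter. SAGA [9] and SCSG [10] adapt to $\lambda$ when $L$ is given. AdaGrad-based methods [11, 12, 13] adapt to $L$ and obtain sublinear rates on bounded domains. With full gradients only, Nesterov [14] estimates both parameters by guessing and checking, and Lan, Ouyang and Zhang [15] attain the optimal parameter-free rate for the gradient norm. Carmon and Hinder [16] prove lower bounds on the price of adaptivity in nonsmooth stochastic optimization, where there are no full gradients.

We borrow several ingredients. Our inner recursion and its small-step variance bound come from SARAH [17], whose variant SARAH+ stops when the gradient estimate becomes small. Our accelerated method uses recursive regularization [18, 15]. Our lower bound uses a chain of hidden directions in the manner of Nemirovski [19]. To our knowledge, the new elements are the curvature accounting that eliminates both parameters, its use to start acceleration at no extra order of cost, and the lower bound on full gradients.

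## 3 Budgeted Mixed Gradient Descent

### 3.1 Preliminaries

Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$ and normal cones $\mathcal N(w)$. We use the two oracles of [1] and count only oracle calls.

1. The oracle $\mathcal O_g$ returns $\nabla F(w)$ at a chosen $w\in\mathcal W$.
2. The oracle $\mathcal O_f$ returns an independent random function $f$ with $\mathrm E f=F$, whose gradient is $L$-Lipschitz on $\mathcal W$.

The function $F$ is $\lambda$-strongly convex on $\mathcal W$, with minimizer $w^*$. In the *convex case*, every $f$ is also convex and $L$-smooth on $\mathbb R^d$. Put $\nu=L$ in the convex case and $\nu=L^2/\lambda$ otherwise, and let $K=\nu/\lambda$. Then $\nu\ge L$, and

$$\mathrm E\|\nabla f(u)-\nabla f(w)\|^2\le\nu\langle\nabla F(u)-\nabla F(w),u-w\rangle\qquad(u,w\in\mathcal W).\tag{1}$$

This follows from cocoercivity in the convex case, and from smoothness and strong convexity otherwise.

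We measure accuracy by the *residual*

$$r(w)=\min_{y\in\mathcal N(w)}\|\nabla F(w)+y\|,$$

which is the gradient norm when there are no constraints. It can be checked with one full gradient. We write $r_G$ for the residual of another objective $G$.

### 3.2 The Algorithm

The basic unit is a *run*. It starts from an anchor $\bar w$ whose full gradient is known, and uses step size $1/M$.

**Algorithm 1** A run

---

**Input:** $\bar w$, $\nabla F(\bar w)$, $\rho=r(\bar w)>0$, and $M>0$

1. Set $w_0=\bar w$, $v_0=\nabla F(\bar w)$ and $w_1=\Pi(w_0-v_0/M)$.
2. For $t=1,2,\dots$:
   - Set $s_t=w_t-w_{t-1}$.
   - If $\|s_t\|>2\rho/M$ or $\sum_{i<t}\|q_i\|^2>\rho^2$, **abort**.
   - If $\|s_t\|\le\rho/(8M)$, **converge** with output $w_t$.
   - Draw $f_t$ and set $q_t=\nabla f_t(w_t)-\nabla f_t(w_{t-1})$.
   - Set $v_t=v_{t-1}+q_t$ and $w_{t+1}=\Pi(w_t-v_t/M)$.

---

Let $\tau$ be the number of functions drawn in a run, and let $S=\rho^{-2}\sum_{t\le\tau}\|q_t\|^2$. Starting from some $M_1\in[\lambda,L]$, we perform successive runs from the same anchor. After run $j$ we set

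$$M_{j+1}=\max\{2M_j,\ \|q_\tau\|/\|s_\tau\|\},\tag{2}$$

omitting the second term if $\tau=0$. Only finitely many runs have $\tau=0$, since $M\|s_1\|\to\rho$ as $M\to\infty$.

A **plain epoch** with budget $N$ follows this sequence until it is about to draw function number $N+1$. Its candidate is the output of the last finished run. If that run aborted, or none has finished, the candidate is $\bar w$. The epoch keeps going after a run converges, because later runs have smaller steps and are more reliable.

A **screened epoch** with budget $N$ performs plain epochs with budgets $2^iN$ for $i=1,2,\dots$. It returns the candidate of trial $i$ as soon as that trial's last finished run, say run $j$, has converged with

$$S\le\alpha_{ij}:=\frac1{1000\,i^2j^2}.\tag{3}$$

Neither kind of epoch calls $\mathcal O_g$.

The outer loop takes a nondecreasing *schedule* $h:[1,\infty)\to\mathbb N$ with $h(x)\ge2x$. Define

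$$N_0=1,\qquad N_{i+1}=h(N_i),\qquad h^*(x)=\min\{i:N_i>x\}.$$

**Algorithm 2** Budgeted Mixed Gradient Descent (BMGD)

---

**Input:** $w_{\rm in}\in\mathcal W$, a schedule $h$, and $\delta\in(0,1)$

1. Call $\mathcal O_g$ at $w_{\rm in}$ and at any other $u\in\mathcal W$. Set $M_1=\|\nabla F(u)-\nabla F(w_{\rm in})\|/\|u-w_{\rm in}\|$.
2. Set $\bar w=w_{\rm in}$, $N=1$, $Z=0$ and $b=\lceil\log_9(1/\delta)\rceil$.
3. While $r(\bar w)>0$:
   - Perform an epoch with budget $N$, and call $\mathcal O_g$ at its candidate $\hat w$.
   - If $r(\hat w)\le r(\bar w)/2$, the epoch *succeeds*: set $\bar w=\hat w$ and decrease $Z$ by one. Otherwise increase $Z$ by one.
   - If $Z=b$, set $N=h(N)$ and $Z=0$.

---

### 3.3 The Convergence Rate

Throughout, $C_0=3\cdot10^6$. We have not optimized constants. A method achieves *$k$ halvings* when it has found and verified a point $w$ with $r(w)\le2^{-k}r(w_{\rm in})$. By Lemma 1 below, such a point satisfies

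$$F(w)-F(w^*)\le\frac{\lambda\Delta^2}{2\cdot4^{k}},\qquad\|w-w^*\|^2\le\frac{\Delta^2}{4^{k}},\qquad\text{where }\Delta=\frac{r(w_{\rm in})}\lambda.$$

This is the form of the guarantee in [1], with initial radius $\Delta$.

**Theorem 1.** *For each kind of epoch, there is an event $\mathcal E$ of probability at least $1-\delta$ on which BMGD achieves $k$ halvings, for every $k\ge1$, at the following cost.*

*(a) With plain epochs, it uses at most $2k+b(h^*(C_0K)+1)+2$ full gradients and at most $2(k+b)h(C_0K)$ random functions.*

*(b) With screened epochs, it uses at most $m=2k+b(h^*(C_0\kappa)+1)+2$ full gradients. The number $X$ of random functions satisfies*

$$\mathrm E[X\mathbf 1_{\mathcal E}]=O\Big(m\big(h(C_0\kappa)+K\log^4(2K)\big)\Big).$$

For fixed $\delta$, part (b) with $h(x)=\lceil2x^2\rceil$ gives $O(\log\frac1\epsilon+\log\log\kappa)$ full gradients and $\tilde O(\kappa^2)$ samples for each. The other upper bounds for unknown $L$ in Table 1 follow from part (a) with $h(x)=\lceil2x\rceil$, $\lceil2x^{1+a}\rceil$ and $\lceil2^{x+1}\rceil$.

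The additive term disappears when $L$ is known.

**Theorem 2.** *Given $L$ but not $\lambda$, one can achieve $k$ halvings with at most $\frac{10}9k+2$ full gradients and $O(kK\log^4(2K))$ random functions in expectation. If the functions are known to be convex, $O(k\kappa)$ random functions suffice.*

Without $L$, the additive term is necessary. This holds even for an algorithm that knows $\lambda$, sees each sampled function in full, and stores all of them.

**Theorem 3.** *Let $m$ and $H$ be nondecreasing functions with $H(x)\ge x$. Consider instances of the convex case, in any dimension, where $\mathcal W$ is the unit ball and $\lambda=1$. Suppose that on every such instance with $L\le\kappa$, a randomized algorithm does the following with probability at least $2/3$. It stops after at most $m(\kappa)$ calls to $\mathcal O_g$ and $H(\kappa)$ calls to $\mathcal O_f$, and outputs $w\in\mathcal W$ with*

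$$r(w)\le\tfrac12r(0)\quad\text{or}\quad F(w)-F(w^*)\le\tfrac14\big(F(0)-F(w^*)\big).$$

*Define $\kappa_1=1$ and $\kappa_{j+1}=2\cdot10^6j^6H(\kappa_j)$. Then $m(\kappa_J)\ge(J-1)/4$ for every $J\ge2$.*

In particular, $m$ is unbounded for every $H$. The other lower bounds in Table 1 follow by solving the recursion.

- For linear $H$, we have $\log\kappa_J=O(J\log J)$.
- For polynomial $H$, we have $\log\log\kappa_J=O(J)$.
- For $H(x)=2^{O(x^2)}$, we have $\log^*\kappa_J=O(J)$.

Finally, consider a finite sum, where a full gradient costs $n$ component gradients. In this total cost, the tuned rates can be matched with no additive term.

**Theorem 4.** *Let $F=\frac1n\sum_{i=1}^nf_i$ be $\lambda$-strongly convex on $\mathbb R^d$, with each $f_i$ $L$-smooth on $\mathbb R^d$. There is one algorithm, given only $n$, $\mathcal W$ and $w_{\rm in}$, that achieves $k$ halvings with an expected number of component gradients*

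$$O\big((n+\sqrt{n\kappa})\,k\big)\ \text{ if all }f_i\text{ are convex},\qquad O\big((n+n^{3/4}\sqrt\kappa)\,k\big)\ \text{ otherwise}.$$

### 3.4 Comparisons

Table 2: The cost of reducing $\|\nabla F\|$ by a factor $\epsilon$ for a sum of $n$ convex functions. The bounds for SAGA and Katyusha are converted from their distance and function-value guarantees.

| Method | Parameters required | Component gradients |
|---|---|---|
| SAGA [9] | $L$ | $O((n+\kappa)\log\frac\kappa\epsilon)$ |
| SARAH [17] | $L,\lambda$ | $O((n+\kappa)\log\frac1\epsilon)$ |
| Katyusha [4] | $L,\lambda$ | $O((n+\sqrt{n\kappa})\log\frac\kappa\epsilon)$ |
| Lan et al. [15] | none | $O(n\sqrt\kappa\log\frac1\epsilon)$ |
| Theorem 4 | none | $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ |

We add three remarks.

1. A parameter search around a tuned method comes within logarithmic factors of our upper bounds. Theorem 4 removes those factors from the total cost. Theorems 1 and 3 identify what must remain in the number of full gradients.
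2. Like EMGD, BMGD handles constraints and stores $O(d)$ numbers. With plain epochs, both of its oracle bounds hold with high probability.
3. Theorem 3 applies to any scheme that first estimates $\kappa$ and then runs EMGD. Without further structure, no such scheme keeps the number of full gradients independent of $\kappa$.

## 4 The Analysis

We repeatedly use two standard consequences of strong convexity.

**Lemma 1.** *If $G$ is $\mu$-strongly convex on $\mathcal W$ with minimizer $y$, then every $w\in\mathcal W$ satisfies $\|w-y\|\le r_G(w)/\mu$ and $G(w)-G(y)\le r_G(w)^2/(2\mu)$.*

### 4.1 The Main Idea

For each draw, define the observed and true curvatures

$$c_t=\frac{\langle q_t,s_t\rangle}{\|s_t\|^2},\qquad\ell_t=\mathrm E_{t-1}c_t=\frac{\langle\nabla F(w_t)-\nabla F(w_{t-1}),s_t\rangle}{\|s_t\|^2}\in[\lambda,L],$$

where $\mathrm E_{t-1}$ conditions on everything before the draw.

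Observed curvature shortens the steps. A run therefore accumulates only $O(M)$ of it before its last draw, even when $M$ is far too small. Rule (2) charges the last draw to the next run. Since each draw contributes at least $\lambda$ in expectation, $O(K)$ draws bring us to runs with $M\gg\nu$. Their failure probabilities decrease geometrically, so the last finished run can be trusted without knowing when that stage began.

The lower bound uses a chain of increasingly rare functions. An algorithm cannot afford to sample the next link until it has evidence that the link exists, and a full gradient supplies evidence for only one new link.

### 4.2 The Details

#### A single run

Call a run *correct* if it converges to a point with residual at most $\rho/2$.

**Lemma 2.** *Let $\alpha\in(0,1]$. A run with parameter $M$ has the following properties.*

*(i) For every $t\le\tau$, $\sum_{i<t}c_i\le35M$. Moreover, $\mathrm E\tau\le(35M+L)/\lambda$.*

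*(ii) If $M\ge\nu$, then with probability at least $1-21\nu/(\alpha M)$ the run is correct and $S\le\alpha$.*

*(iii) If $M\ge L$, the probability that the run converges with $S\le\alpha$ but is not correct is at most $16\alpha+64L^2/M^2$.*

*Proof.* For $y\in\mathcal N(\bar w)$ we have $\bar w=\Pi(\bar w+y/M)$. Since $\Pi$ is nonexpansive,

$$\|s_1\|\le\frac\rho M,\qquad\|s_{t+1}\|^2\le\|s_t\|^2-\frac2M\langle q_t,s_t\rangle+\frac{\|q_t\|^2}{M^2}.\tag{4}$$

(i) Every draw has $\|s_i\|>\rho/(8M)$. Thus (4) and $1+x\le e^x$ give, for $t\le\tau$,

$$\frac1{64}\le\frac{\|s_t\|^2}{\|s_1\|^2}\le\exp\Big(-\frac2M\sum_{i<t}c_i+\frac{64}{\rho^2}\sum_{i<t}\|q_i\|^2\Big).$$

The last sum is at most $\rho^2$, because the run has not aborted. Hence $\sum_{i<t}c_i\le\frac M2(64+\ln64)\le35M$. Since $|c_t|\le L$, optional stopping gives $\lambda\,\mathrm E\min(\tau,T)\le35M+L$ for every $T$. Now let $T\to\infty$.

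For the other parts, put $e_t=v_t-\nabla F(w_t)$. This is a martingale with $e_0=0$ and increments $q_t-\mathrm E_{t-1}q_t$. For every stopping time $\tau'\le\tau$, therefore,

$$\mathrm E\|e_{\tau'}\|^2\le\mathrm E\sum_{t\le\tau'}\|q_t\|^2.\tag{5}$$

The projection step gives $-v_\tau-Ms_{\tau+1}\in\mathcal N(w_{\tau+1})$. If $M\ge L$ and the run converges, it follows that

$$r(w_{\tau+1})\le\|e_\tau\|+(L+M)\|s_{\tau+1}\|\le\|e_\tau\|+\rho/4.\tag{6}$$

(ii) Let $a_t=\ell_t\|s_t\|^2\ge0$. By (1), (4) and $M\ge\nu$,

$$\mathrm E_{t-1}\|s_{t+1}\|^2\le\|s_t\|^2-a_t/M.$$

Summing gives $\mathrm E\sum_{t\le\tau}a_t\le\rho^2/M$, and then (1) gives $\mathrm ES\le\nu/M$. Markov's inequality and (5) yield

$$\Pr[S>\alpha]\le\frac\nu{\alpha M},\qquad\Pr[\|e_\tau\|>\rho/4]\le\frac{16\nu}M.$$

If the run aborts with $S\le1$, then $\|s_{\tau+1}\|>2\rho/M$. Summing (4) shows that in this case

$$\sum_{t\le\tau}\big(a_t-\langle q_t,s_t\rangle\big)>\rho^2/M.$$

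The left side is a stopped martingale. Every draw has $\|s_t\|\le2\rho/M$, so its second moment is at most $4\rho^4\,\mathrm ES/M^2$. This case therefore has probability at most $4\nu/M$. Adding the three probabilities and using (6) proves (ii).

(iii) Let $\tau'$ be the first $t$ with $\sum_{i\le t}\|q_i\|^2>\alpha\rho^2$, or $\tau$ if there is none. Since $\|q_t\|\le2L\rho/M$, (5) gives

$$\mathrm E\|e_{\tau'}\|^2\le(\alpha+4L^2/M^2)\rho^2.$$

On the event in (iii), $\tau'=\tau$, and $\|e_\tau\|>\rho/4$ by (6). Markov's inequality completes the proof. ∎

#### An epoch

Consider the uninterrupted sequence of runs, with its draws numbered consecutively. For $\bar M\ge L$, let $\tau(\bar M)$ be the number of draws up to the end of the first run with $M_j\ge\bar M$.

**Lemma 3.** *We have $\mathrm E\sum_{t\le\tau(\bar M)}\ell_t\le145\bar M$. In particular, $\Pr[\tau(\bar M)>N]\le145\bar M/(\lambda N)$.*

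*Proof.* Let $J$ be the index of that run. Both $M_1$ and the ratio in (2) are at most $L$. Hence $M_J\le2\bar M$ and $\sum_{j\le J}M_j\le4\bar M$.

Consider any initial segment of the first $\tau(\bar M)$ draws. By Lemma 2(i), run $j$ contributes at most $35M_j$ to $\sum c_t$, apart from its last draw in the segment. For every run but the final one in the segment, that draw contributes at most $M_{j+1}$, by (2). For the final one it contributes at most $L$. Thus

$$\sum c_t\le36\cdot4\bar M+L\le145\bar M$$

on every such segment. Optional stopping and monotone convergence give the first claim. The second follows from $\ell_t\ge\lambda$. ∎

The *probe* of a plain epoch is $\sigma_0=\ell_{\hat t}$, where $\hat t$ is independent and uniform on $\{1,\dots,N\}$. It can be computed with two full gradients, and it always satisfies $\sigma_0\ge\lambda$. Only the accelerated method computes it.

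**Lemma 4.** *With probability at least $0.9$, a plain epoch succeeds or has $\sigma_0\le C_0\nu/N$. In particular, if $N>C_0K$, it succeeds with probability at least $0.9$.*

*Proof.* Take $\bar M=840\nu$. Apply Lemma 2(ii) with $\alpha=1$ to each run, conditionally on its past. The parameters at least double, so all runs with $M_j\ge\bar M$ are correct except with probability $42\nu/\bar M=1/20$. If they are correct and $\tau(\bar M)\le N$, the epoch succeeds.

On the other hand, Lemma 3 gives

$$\mathrm E\big[\sigma_0\mathbf 1\{\tau(\bar M)>N\}\big]\le145\bar M/N.$$

So the event that $\tau(\bar M)>N$ and $\sigma_0>C_0\nu/N$ has probability at most $1/20$. This proves the first claim. If $N>C_0K$, then $C_0\nu/N<\lambda$, and the second alternative is impossible. ∎

**Lemma 5.** *A screened epoch draws $O(N+K\log^4(2K))$ functions in expectation. It succeeds with probability at least $0.9$ if $N>C_0\kappa$. If the requirement $M_j\ge100\,iL$ is added to (3), both conclusions hold for every $N\ge1$.*

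*Proof.* We first bound the chance of returning an incorrect candidate. Sum Lemma 2(iii) over all trials $i$ and all runs with $M_j\ge100\,iL$. The probability that one of these runs passes (3) but is incorrect is at most

$$\sum_{i\ge1}\frac1{i^2}\Big(\frac{16}{1000}\cdot\frac{\pi^2}6+\frac{64}{10^4}\cdot\frac43\Big)<0.06.$$

By Lemma 3, the probability that some trial ends before finishing a run with $M_j\ge100\,iL$ is at most

$$\sum_{i\ge1}\frac{14500\,i\kappa}{2^iN}=\frac{29000\,\kappa}N.$$

This is below $0.01$ when $N>C_0\kappa$. Under the added requirement such a trial never returns, so no condition on $N$ is needed.

We now bound the cost. In trial $i$, take $\bar M=A\nu i^2\log^2(2iK)$, where the absolute constant $A$ is large enough that $\bar M\ge100\,iL$. Since $M_1\ge\lambda$, we have $j\le1+\log_2(M_j/\lambda)$. By Lemma 2(ii), the probability that some run with $M_j\ge\bar M$ aborts or violates (3) is at most

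$$\sum_{l\ge0}\frac{21000\,i^2\nu\,\big(1+\log_2(2^l\bar M/\lambda)\big)^2}{2^l\bar M}\le\frac18$$

for sufficiently large $A$. Here we used that $(1+\log_2x)^2/x$ decreases for $x\ge4$.

Lemma 3 gives $\Pr[\tau(\bar M)>2^iN]\le1/8$ whenever $2^iN\ge1160AKi^2\log^2(2iK)$. This inequality holds for all $i$ from some $i_0$ on, where $2^{i_0}N=O(N+K\log^4(2K))$. From then on, each trial returns with probability at least $3/4$, while the costs only double. Summing the geometric series proves the bound. ∎

**Proof of Theorem 1.** Let $x=C_0K$ for plain epochs and $x=C_0\kappa$ for screened epochs. Put $I=h^*(x)$, so that $x<N_I\le h(x)$.

At budget $N_I$, each epoch succeeds with conditional probability at least $0.9$, by Lemma 4 or 5. Since $0.9/9+0.1\cdot9=1$, the process $9^Z$ is a supermartingale at this budget. It reaches $9^b$ with probability at most $9^{-b}\le\delta$. Let $\mathcal E$ be the event that the budget never exceeds $N_I$.

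At each budget, failures outnumber successes by at most $b$. On $\mathcal E$, the $k$-th success therefore occurs within $2k+b(I+1)$ epochs. Each epoch costs one full gradient, and the initialization costs two. Plain epochs draw at most

$$2kN_I+b\sum_{i\le I}N_i\le2(k+b)N_I$$

functions. For screened epochs, the budget is fixed before the epoch begins. We may therefore sum the bound of Lemma 5 over those of the first $m$ epochs whose budget is at most $N_I$. ∎

**Proof of Theorem 2.** Repeat screened epochs with $N=1$ and the added requirement of Lemma 5, moving the anchor after each success. In expectation, $k$ successes take at most $10k/9$ epochs. In the convex case, replace each epoch by a single run with $M=210L$. By Lemma 2, this run is correct with probability at least $0.9$ and has expected length $O(\kappa)$. ∎

#### The lower bound

**Proof of Theorem 3.** We may assume $m(\kappa_J)<J$. Split the coordinates into $J$ blocks of size $D=10^6J^8$. Let $u_j$ be a uniformly random standard basis vector from block $j$, independently for each $j$. Define

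$$z_j(w)=j\langle u_j,w\rangle,\qquad\gamma_j=\frac1{40j^2},\qquad\psi_j(w)=\frac{\big(z_j(w)-z_{j+1}(w)-\gamma_j\big)_+^2}{\gamma_j^2}\quad(j<J).$$

Each $\psi_j$ is convex and $16000j^6$-smooth. For $1\le k\le J$, instance $k$ has objective

$$F_k(w)=\tfrac12\|w\|^2-\langle u_1,w\rangle+\sum_{j<k}\psi_j(w).$$

Put $p_j=1/(100H(\kappa_j))$, and note that $p_{j+1}\le p_j/2$. The oracle $\mathcal O_f$ draws a label $\xi$, equal to $j\in\{1,\dots,J-1\}$ with probability $p_j$ and to $0$ otherwise. It returns $F_1+\psi_\xi/p_\xi$ if $1\le\xi<k$, and $F_1$ otherwise. These functions are convex and $\kappa_k$-smooth, and their mean is $F_k$.

*A valid output for instance $J$ has $z_J\ge1/8$.* We have $F_J(0)=0$ and $r(0)=1$. Hence the minimizer over $\mathbb R^d$ lies in $\mathcal W$, and the initial gap is at most $1/2$. Under either success criterion, the output $w$ has gap at most $1/8$.

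Let $a=\sum_{j\le J}u_j/j$, so that $\|a\|^2\le\pi^2/6$. Translation along $a$ changes all $z_j$ equally and leaves every $\psi_j$ unchanged. Minimizing $F_J(w+ta)$ over $t$ gives

$$\frac{(1-\langle w,a\rangle)^2}{2\|a\|^2}\le\frac18.$$

Thus $\sum_jz_j(w)/j^2=\langle w,a\rangle\ge0.35$, and some $z_j(w)\ge0.21$. Also, $F_1\ge-1/2$ implies $\sum_j\psi_j(w)\le5/8$. So $z_j(w)-z_{j+1}(w)\le2\gamma_j$ for all $j<J$. Since $\sum_j2\gamma_j<0.083$, we obtain $z_J(w)\ge1/8$.

*Coupling the instances.* Execute the algorithm on all $J$ instances with the same vectors, labels and random seed. Let $E_k$ be the event that execution $k$ succeeds within the budgets $m(\kappa_k)$ and $H(\kappa_k)$. For $k<J$, define two further events.

- $R_k$: none of the first $\lfloor H(\kappa_k)\rfloor$ labels is at least $k$.
- $V_k$: the first $J$ queries to $\mathcal O_g$ in execution $k$, and its output if there is one, satisfy $|z_j|\le\gamma_J/2$ for all $j>k$.

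We have $\Pr[R_k^c]\le2p_kH(\kappa_k)=1/50$. Execution $k$ is independent of $u_{k+1},\dots,u_J$. For any fixed point of the unit ball,

$$\Pr[|z_j|>\gamma_J/2]\le\frac{4J^2}{D\gamma_J^2}=\frac{6400J^6}D.$$

A union bound gives $\Pr[V_k^c]\le1/50$. Therefore $A_k=E_k\cap E_J\cap R_k\cap V_k$ has probability at least $1/4$.

On $A_k$, the functions $\psi_j$ with $j>k$ vanish, together with their gradients, at all queries of execution $k$. Executions $k$ and $J$ thus receive identical answers until $\mathcal O_g$ is queried at a point with $\psi_k>0$. Such a query must occur. Otherwise both executions would stop with the same output, which has $z_J\le\gamma_J/2<1/8$, contradicting $E_J$.

So on $A_k$, execution $J$ makes a query at which $k$ is the largest index with $\psi_k>0$. Different values of $k$ require different queries. Since $A_k\subseteq E_J$, we have $\sum_{k<J}\mathbf 1_{A_k}\le m(\kappa_J)$ on every outcome. Taking expectations proves the theorem. ∎

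#### Acceleration

Let $p=1$ for convex summands and $p=2$ otherwise, so that $K=\kappa^p$. Put

$$n_p=n^{1/p},\qquad T(x)=n\Big(1+\sqrt{x/n_p}\Big).$$

Theorem 4 asks for one halving at expected cost $O(T(\kappa))$. We use the following constant-accuracy form of the guarantees for Katyusha ($p=1$) and KatyushaX ($p=2$).

**Lemma 6** ([4, 6])**.** *Let $G=F+Q$, where $Q$ is a known quadratic with Hessian $\sigma\,\mathrm{Id}$ and $\sigma>0$. Given $x\in\mathcal W$ and $\hat L\ge L$, one can compute $x'\in\mathcal W$ with*

$$\mathrm E\,G(x')-\min_{\mathcal W}G\le10^{-6}\big(G(x)-\min_{\mathcal W}G\big)$$

*at expected cost $O(T(\hat L/\sigma))$.*

The iteration counts of these methods are set from $n$, $\sigma$ and $\hat L$. The cost bound therefore also holds when the guess $\hat L$ is wrong.

**Lemma 7.** *Let $\rho=r(\bar w)>0$ and $G=F+\frac\sigma2\|\cdot-\bar w\|^2$. Given $\sigma$ and $p$ but not $L$, one can find and verify a point with $r_G\le\rho/4$ at expected cost $O(T(L/\sigma))$.*

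*Proof.* For $I=0,1,2,\dots$, make the following attempt with $\hat L=2^In_p\sigma$, and check its result with a full gradient.

1. Put $G_0=G$, $x_0=\bar w$ and $\mu_i=2^i\sigma$. For $i=1,\dots,I$, obtain $x_i$ by applying Lemma 6 to $G_{i-1}$ from $x_{i-1}$, and set
$$G_i=G_{i-1}+\frac{\mu_{i-1}}2\|\cdot-x_i\|^2.$$
2. Starting again from $\bar w$, perform $100(I+6)$ plain epochs on $G_I$, with $M_1=\mu_I$ and budget $5C_0n$. Move the anchor after each success, stop early if its residual is zero, and return the final anchor.

The quadratic $G_i-F$ has Hessian $\mu_i\,\mathrm{Id}$. The expected cost of an attempt is therefore

$$O\Big(\sum_{i=1}^IT(2^{I-i+1}n_p)+n(I+6)\Big)=O(n2^{I/2}).$$

It suffices to show that an attempt with $\hat L\ge L$ succeeds with probability at least $0.9$, since the expected costs then form a geometric series.

Let $y_i$ minimize $G_i$ on $\mathcal W$, and put $\beta_i=\|x_i-y_{i-1}\|$. We have $G_i\ge G_{i-1}$ with equality at $x_i$, so adding the new quadratic does not increase the gap at $x_i$. Lemmas 1 and 6 give

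$$\mathrm E\big[G_{i-1}(x_i)-G_{i-1}(y_{i-1})\big]\le10^{-6i}\frac{\rho^2}{2\sigma},\qquad\text{and hence}\qquad\mathrm E\beta_i\le10^{-3i}\frac\rho\sigma.$$

Thus $B=\sum_{i=1}^I\mu_i\beta_i$ has mean at most $\rho/400$. With probability at least $49/50$ we have $B\le\rho/8$, which we now assume.

The point $y_i$ is the image of $x_i$ under a proximal map that fixes $y_{i-1}$. Firm nonexpansiveness gives $\|y_i-x_i\|\le\beta_i$ and $\|y_i-y_{i-1}\|\le\beta_i$. Hence $\|y_I-x_i\|\le\sum_{j\ge i}\beta_j$, and for every $w\in\mathcal W$,

$$|r_G(w)-r_{G_I}(w)|\le\sum_{i=1}^I\mu_{i-1}\|w-x_i\|\le\mu_I\|w-y_I\|+B.\tag{7}$$

By Lemma 1, this implies $r_G(w)\le2r_{G_I}(w)+\rho/8$. It is therefore enough to reach $r_{G_I}\le\rho/16$. Moreover, $\|\bar w-y_I\|\le\rho/\sigma+\sum_i\beta_i\le(\rho+B)/\sigma$. So (7) gives $r_{G_I}(\bar w)\le2^{I+2}\rho$, and $I+6$ successes suffice.

The function $G_I$ is $\mu_I$-strongly convex. Its summands $f_i+G_I-F$ are $(n_p+1)\mu_I$-smooth, and they are convex if $p=1$. Its parameter $K$ is thus at most $(n_p+1)^p\le4n$. By Lemma 4, each epoch succeeds with conditional probability at least $0.9$. Markov's inequality, applied to the waiting time, shows that $100(I+6)$ epochs give $I+6$ successes except with probability $1/90$. The total failure probability is below $0.1$. ∎

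**Proof of Theorem 4.** Compute $M_1$ as in Algorithm 2. Suppose first that $p$ is known, and consider the following procedure at an anchor $\bar w$ with residual $\rho>0$.

1. Perform a plain epoch on $F$ with budget $n$. If it succeeds, stop. Otherwise compute its probe $\sigma_0$.
2. Apply Lemma 7 with $\sigma=\sigma_0,\sigma_0/2,\sigma_0/4,\dots$, until the returned point $w$ has $r(w)\le\rho/2$.

In step 2, Lemma 1 places $\bar w$ and $w$ within $\rho/\lambda$ and $\rho/(4\lambda)$ of the minimizer of $G$. Hence

$$r(w)\le\frac\rho4+\sigma\|w-\bar w\|\le\frac\rho4+\frac{5\sigma\rho}{4\lambda}.$$

The search therefore ends at the latest when $\sigma\le\lambda/5$. Since $\sigma_0\ge\lambda$, every value tried exceeds $\lambda/10$. Conditionally on step 1, the expected cost is

$$O\big(n\log(2\sigma_0/\lambda)+T(\kappa)\big).$$

By Lemma 4, with probability at least $0.9$ either step 1 succeeds or

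$$\sigma_0/\lambda\le C_0K/n=C_0(\kappa/n_p)^p.$$

In the latter case $n\log(2\sigma_0/\lambda)=O(T(\kappa))$. By Markov's inequality, there is an absolute constant $C$ such that the procedure finishes within cost $CT(\kappa)$ with probability at least $0.8$.

Now restart the procedure with cost limits $n,2n,4n,\dots$, trying both $p=1$ and $p=2$ at each limit. Every accepted point is verified, so a wrong value of $p$ wastes only its cost limit. Once the limit exceeds $CT(\kappa)$, each doubling fails with probability at most $0.2$. One halving therefore has expected cost $O(T(\kappa))$. Repeating it $k$ times proves the theorem. ∎

## 5 Conclusion and Future Work

We have determined when access to full gradients can be independent of an unknown condition number. It can be if the smoothness constant is known. Otherwise there is an additive price, of order $\log\log\kappa$ for the polynomial sample budgets in Table 1, and it is unbounded for every finite budget. When full and stochastic gradients are charged in a single finite-sum cost, the tuned accelerated rates can be matched up to a constant.

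Several questions remain. At a sample budget of exactly $O(K)$, our upper bound of $O(\log\kappa)$ full gradients does not match the lower bounds. Theorem 3 uses the convention of [1] that full gradients are queried inside $\mathcal W$, and we have not determined the price on an unbounded domain. Finally, our upper bounds are relative to the initial residual. Without constraints, a guarantee relative to the initial function gap follows after $O(\log\kappa)$ further halvings, and we do not know how many of these are necessary.

## References

[1] L. Zhang, M. Mahdavi, and R. Jin. Linear convergence with condition number independent access of full gradients. *NIPS*, 2013.

[2] N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.

[3] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

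[4] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[5] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[6] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

[7] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[8] K. Zhou, L. Tian, A. M.-C. So, and J. Cheng. Practical schemes for finding near-stationary points of convex finite-sums. *AISTATS*, 2022.

[9] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[10] L. Lei and M. I. Jordan. On the adaptivity of stochastic gradient-based optimization. arXiv:1904.04480, 2019.

[11] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, and S. Lacoste-Julien. SVRG meets AdaGrad: Painless variance reduction. arXiv:2102.09645, 2021.

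[12] Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302, 2022.

[13] A. Rodomanov, X. Jiang, and S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024.

[14] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 2013.

[15] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv preprint, 2023.

[16] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[17] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[18] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

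[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
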